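# Formula Size and the Limits of Simplification in Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect is usually reported as a formula built from observational probabilities by products, quotients and summations over variables. Identification algorithms can return very long formulas, and several methods have been developed to simplify them. These methods leave open whether a short formula always exists. We show that it does not, and we determine the worst case up to a constant factor. Every identifiable effect in a diagram with $n$ vertices has a formula with at most $2.4\cdot 3^{n/2}$ probability terms. For some diagrams, every formula for the effect of one binary treatment on one binary outcome has at least $3^{\lfloor n/2\rfloor-2}$ terms. An exponential bound persists when all variables are binary and the diagram has bounded degree. The proofs treat each vertex as a pair of variables and bound the number of terms from below by the rank of a matrix of derivatives. We also show that formulas of polynomial length do exist for binary variables if the language is extended with addition, subtraction and arithmetic on summation indices.

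## 1 Introduction

Causal diagrams are used to decide whether the effect of an intervention can be computed from observational data (Pearl, 1995). For nonparametric models, the ID algorithm answers this question in polynomial time (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). A positive answer comes with an identifying formula, which the analyst then interprets and estimates. Each round of the algorithm may copy the result of the previous round several times, so the formula can be far larger than the diagram. Since one effect can have many formulas, it is not clear whether this growth is due to the algorithm or to the effect itself.

Earlier work has concentrated on shortening formulas and on evaluating them. Tikka and Karvanen (2017) simplify expressions symbolically, and Tikka and Karvanen (2018) prune variables that are not needed for identification. Shpitser et al. (2011) organize the numerical computation of an identified effect. Lodato et al. (2026) analyze the ratios in the output of the ID algorithm and bound its nesting depth. These results concern particular procedures. We know of no earlier superpolynomial lower bound on the size of all formulas for an effect.

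The napkin diagram (Pearl and Mackenzie, 2018) shows where the copies come from. It has the edges $w\to z\to x\to y$, $w\leftrightarrow x$ and $w\leftrightarrow y$, and
$$
p(y\mid \mathrm{do}(x))=\frac{q(x,y)}{\sum_{y'}q(x,y')},\qquad q(x,y)=\sum_w \frac{p(w,z,x,y)\,p(w)}{p(w,z)} .
$$
Forming $q$ removes two vertices and uses $p$ three times. Nesting the construction triples the size for every two vertices. To prove that this is unavoidable, we must exclude every other formula, including those that are correct only because of the constraints that the diagram places on $p$.

Our first contribution is a method for doing so. We split every variable into a left and a right coordinate, make the two sides independent, and couple them infinitesimally. Each term of a formula then contributes one product of a left and a right quantity to the derivative. The number of terms is therefore at least the rank of a matrix that depends only on the causal effect. Rank bounds of this general kind are classical in algebraic complexity (Nisan, 1991; Nisan and Wigderson, 1996). Our version accommodates nested summations and quotients.

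Our second contribution is the exact order of the worst case, $\Theta(3^{n/2})$. The upper bound is attained by the ID algorithm once telescoping factors are cancelled. No other method improves on it in the worst case by more than a constant factor.

Our third contribution concerns the scope of the lower bound. Exponential size remains necessary in sparse diagrams with binary variables, and for formulas that are only correct up to a constant factor. The restriction to the usual operations of probability calculus cannot be dropped, because general arithmetic on summation indices can imitate the sharing of subexpressions.

Section 2 defines formulas and gives the upper bound. Section 3 presents the rank method, and Section 4 uses it to obtain the matching lower bound. Section 5 examines the robustness of the bound, Section 6 gives consequences, and Section 7 concludes. Proofs are in Appendix A, and the known results that we use are stated in Appendix B.

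## 2 Identifying Formulas

A causal diagram $G$ has a finite vertex set $V$, directed edges that form no cycle, and bidirected edges. The endpoints of a bidirected edge are *siblings*. The subgraph induced by $S\subseteq V$ is $G[S]$, and its *districts* are its connected components with respect to bidirected edges. Each vertex $v$ has a finite state space $\mathfrak X_v$. We use the same letter for a vertex and its value, and $\sum_S$ denotes summation over the values of the vertices in $S$.

**Definition 1 (Causal model).** A causal model for $G$ has mutually independent finite latent variables, one for each bidirected edge. For each vertex $v$, it has a conditional distribution $K_v$ of $v$ given its parents and the latent variables of the edges at $v$. For $S\subseteq V$, let
$$
Q[S]=\mathbb E\prod_{v\in S}K_v ,
$$
where the expectation is over the latent variables. The observational distribution is $p=Q[V]$, and the model is *positive* if $p>0$. For disjoint $X,Y\subseteq V$, the causal effect is $p(y\mid\mathrm{do}(x))=\sum_{V\setminus(X\cup Y)}Q[V\setminus X]$.

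An effect is *identifiable* if, for every choice of state spaces, positive models with the same $p$ have the same effect. To define formulas, we give each vertex $v$ an unlimited supply of symbols $v,v',v'',\dots$ that range over $\mathfrak X_v$.

**Definition 2 (Formula).** A *term* is a marginal probability of a nonempty set of vertices, with one symbol for each of them as its arguments. Terms and positive constants are formulas. If $F$ and $F'$ are formulas, $c$ is a real number and $\xi$ is a symbol, then $FF'$, $F^c$ and $\sum_\xi F$ are formulas. The *size* $|F|$ is the number of occurrences of terms in $F$.

Quotients are obtained with $c=-1$, and a conditional probability has size two. The language contains the output of the ID algorithm. It also contains every do-free expression obtained by do-calculus, marginalization, conditioning and the chain rule. We write $F(p)$ for the value of $F$ at a positive distribution $p$, regarded as a function of the free symbols.

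**Definition 3 (Identifying formula).** Fix the state spaces and the values $x$ and $y$. A formula $F$, with fixed values for all its free symbols, *identifies* $p(y\mid\mathrm{do}(x))$ in $G$ if $F(p)=p(y\mid\mathrm{do}(x))$ in every positive model for $G$ on these state spaces.

This weak requirement strengthens the lower bounds, since a formula may be tailored to the state spaces and may name particular values. The upper bound needs no such freedom.

**Theorem 4 (Upper bound).** *Every identifiable effect in a diagram with $n$ vertices has an identifying formula of size at most $2.4\cdot3^{n/2}$. The same formula works for all state spaces and all values $x$ and $y$.*

## 3 A Rank Bound for Paired Variables

A formula keeps its meaning when a vertex stands for a cluster of variables, as in Tikka et al. (2023) and Anand et al. (2023). We use clusters of size two. The state spaces are *paired* if $\mathfrak X_v=\mathfrak X_v^L\times\mathfrak X_v^R$ for every $v$, where either factor may be a single point. For a function $a$ of the left coordinates and a function $b$ of the right coordinates, $a\otimes b$ denotes their product.

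A *score* at a positive distribution $p$ is a function $s$ with $\mathbb E_p s=0$. The logarithmic derivative of $F$ in the direction $s$ is
$$
\partial_sF(p)=\frac{d}{dt}\log F\big((1+ts)p\big)\Big|_{t=0}.
$$
Constants can be moved to the front of a formula, so replacing all of them by $1$ does not change this derivative.

**Lemma 5 (One product per term).** *Let $F$ be a formula whose constants equal $1$. There are real numbers $c_j$ and functions $T_j(p,a)$ of the free symbols, $1\le j\le|F|$, with the following property. For all paired state spaces, all positive distributions $p^L,p^R$ and all scores $a,b$ at them,*
$$
F(p^L\otimes p^R)=F(p^L)\otimes F(p^R),
$$
$$
\partial_{a\otimes b}F(p^L\otimes p^R)=\sum_{j=1}^{|F|}c_j\,T_j(p^L,a)\otimes T_j(p^R,b).
$$

An identifying formula is only required to be correct on distributions generated by the diagram. We must therefore differentiate along families of causal models.

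**Definition 6 (Test matrix).** Fix a diagram $G$, paired state spaces and an effect $\psi=p(y\mid\mathrm{do}(x))$. Let $(p^L_\alpha,a_\alpha)$ and $(p^R_\beta,b_\beta)$ be two finite families of positive distributions with scores. Suppose that each pair $(\alpha,\beta)$ has a family of positive models for $G$, indexed by $t$ near $0$, whose distributions $p_t$ and effects $\psi_t$ are differentiable and satisfy
$$
p_0=p^L_\alpha\otimes p^R_\beta,\qquad \dot p_0=(a_\alpha\otimes b_\beta)\,p_0 .
$$
Then $M_{\alpha\beta}=\dot\psi_0/\psi_0$ is a *test matrix* for the effect.

**Theorem 7 (Rank bound).** *If $F$ identifies an effect and $M$ is a test matrix for that effect, then $|F|\ge\operatorname{rank}M$.*

## 4 Diagrams without Short Formulas

To construct test matrices, we need a supply of causal models. In this section each variable is a tuple of *bits* with values $\pm1$. A *character* is a product of a nonempty set of bits.

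**Definition 8 (Patch).** A *patch* is a pair $\gamma=(D_\gamma,\chi_\gamma)$. Its *support* $D_\gamma$ is a nonempty set of vertices such that $G[D_\gamma]$ has one district. Its function has the form $\chi_\gamma=\prod_{v\in D_\gamma}\chi_{\gamma,v}$, where $\chi_{\gamma,v}$ is a product of at least one bit of $v$ and any bits of the parents of $v$.

The next lemma combines the parity construction of Shpitser and Pearl (2006) with an expansion around the uniform distribution, similar to that of Evans (2018).

**Lemma 9 (Patch models).** *Let $\Gamma$ be a finite list of patches. For all sufficiently small weights $\theta\in\mathbb R^\Gamma$, there is a positive model for $G$ such that, for every $S\subseteq V$,*
$$
Q[S]=\Big(\prod_{v\in S}|\mathfrak X_v|^{-1}\Big)\sum_\Delta\ \prod_{\gamma\in\Delta}\theta_\gamma\chi_\gamma . \tag{1}
$$
*Here $\Delta$ ranges over the subsets of $\Gamma$, including the empty one, whose supports are pairwise disjoint and contained in $S$.*

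We now nest the napkin diagram.

**Definition 10 (Tower).** Let $k\ge0$ and $m=k+1$. The *tower* $G_k$ has $2k+4$ vertices, ordered as $w_1,z_1,\dots,w_m,z_m,x,y$, and the following edges:

1. $w_i\to z_i$ for every $i$, and $x\to y$;
2. $z_i\to v$ for every later vertex $v\ne y$;
3. $w_i\leftrightarrow v$ for every later vertex $v\neq z_i$.

The diagram $G_k^+$ also has all the edges $z_i\to y$. For $i\le k$, each of $w_i$ and $z_i$ consists of one left bit and one right bit. The variable $x$ is a single left bit, and $w_m$, $z_m$ and $y$ are single right bits.

The tower $G_0$ is the napkin diagram. Let $V_0=V$, and let $V_i$ be the set of vertices after $z_i$. Define formulas by
$$
F_0=p(V),\qquad F_i=\sum_{w_i}F_{i-1}\,\frac{\sum_{\{z_i\}\cup V_i}F_{i-1}}{\sum_{V_i}F_{i-1}},\qquad \Phi=\frac{F_m}{\sum_yF_m}. \tag{2}
$$

**Lemma 11.** *In every positive model for $G_k^+$, we have $\Phi(p)=Q[\{y\}]$. In particular, $\Phi$ identifies $p(y\mid\mathrm{do}(x))$ in $G_k$, for all state spaces.*

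In $G_k$, the function $\Phi(p)$ cannot depend on $z_1,\dots,z_m$. Near the uniform distribution, this is the only constraint that we need to respect.

**Lemma 12 (Realization).** *Let $p$ be sufficiently close to uniform and let $s$ be a score at $p$. Suppose that neither $\Phi(p)$ nor $\partial_s\Phi(p)$ depends on $z_1,\dots,z_m$. Then there is a family of positive models for $G_k$ with $p_0=p$, $\dot p_0=sp$ and $\dot\psi_0/\psi_0=\partial_s\Phi(p)$.*

We use this lemma to obtain a test matrix proportional to the $k$th Kronecker power of a nonsingular $3\times3$ matrix.

**Theorem 13 (Lower bound).** *Every formula that identifies $p(y=1\mid\mathrm{do}(x=1))$ in $G_k$ has size at least $3^k$.*

Since $|\Phi|=6\cdot3^k$, the formula (2) is within a factor of six of the shortest one. Let $\mathcal L(n)$ be the largest size of a shortest identifying formula, over all identifiable effects in diagrams with $n$ vertices and all state spaces.

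**Corollary 14 (Worst-case size).** *For $n\ge4$,*
$$
3^{\lfloor n/2\rfloor-2}\le \mathcal L(n)\le 2.4\cdot3^{n/2}.
$$
*The lower bound holds with one binary treatment, one binary outcome and at most four values for every other variable.*

## 5 Robustness of the Lower Bound

Almost all pairs of vertices in a tower are adjacent. A sparse diagram imposes many more constraints that a formula could exploit, but sparsity does not guarantee a short formula.

**Definition 15 (Banded tower).** The diagram $H_k$ has binary vertices $w_i^L,z_i^L,w_i^R,z_i^R$ at each level $i=0,\dots,2k+3$. Put $x=z^L_{2k+2}$ and $y=z^R_{2k+3}$. For sides $\sigma,\sigma'\in\{L,R\}$, the edges are:

1. $w_i^\sigma\to z_i^\sigma$ and $z_i^L\leftrightarrow z_i^R$;
2. $z_i^\sigma\to z_j^{\sigma'}$ for $\sigma\ne\sigma'$ and $i<j\le i+2$, except $z^L_{2k+1}\to y$;
3. $w_i^\sigma\leftrightarrow z_j^{\sigma'}$ for $i<j\le i+5$.

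This diagram has $n=8k+16$ vertices. Each has at most three parents and at most sixteen incident edges.

**Theorem 16 (Sparse binary diagrams).** *For $k\geq1$, the effect $p(y=1\mid\mathrm{do}(x=1))$ is identifiable in $H_k$, and every formula that identifies it has size at least $2^k=2^{n/8-2}$.*

Allowing a bounded relative error does not help either, if the formula is to serve all state spaces.

**Corollary 17 (Approximate formulas).** *Let $F$ have no free symbols other than $x$ and $y$. Suppose that, for some constant $C$,*
$$
C^{-1}\le \frac{F(p)}{p(y\mid\mathrm{do}(x))}\le C
$$
*for all state spaces, all values and all positive models for $G_k$. Then $|F|\ge3^k$.*

The choice of operations does matter. For variables with values in $\{0,1\}$, an *arithmetic expression* is built from terms, rational constants and symbols used as numbers. Its operations are addition, subtraction, multiplication, division and summation over a symbol. Its *length* counts all operations, constants and symbols.

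**Theorem 18 (Arithmetic expressions).** *For binary variables, every identifiable effect in a diagram with $n$ vertices is given by an arithmetic expression of length $O(n^3)$ that is defined at every positive distribution.*

The proof uses bound indices to make one copy of a subexpression do the work of several, a device familiar from quantified Boolean formulas (Stockmeyer and Meyer, 1973). Theorems 16 and 18 separate the two languages exponentially.

## 6 Consequences and Illustrations

### 6.1 Simplification of formulas

Theorem 13 applies to every procedure whose output is a formula, however much computation the procedure uses. For example, $G_{30}$ has 64 vertices, and its effect cannot be written with fewer than $3^{30}>2\cdot10^{14}$ terms. The same effect is described by 33 equations of the form (2). An identification algorithm can therefore run in polynomial time only if it uses a richer output format, such as named intermediate results.

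### 6.2 Length of do-calculus derivations

A do-calculus derivation is commonly displayed as a chain of equalities from the query to a do-free expression. Suppose that each step rewrites one occurrence of a probability by a rule of do-calculus, marginalization, conditioning or the chain rule, or reverses such a step. Each step then increases the number of probabilities by at most one. A do-free expression with $r$ possibly conditional probabilities has size at most $2r$. Hence every such derivation for $G_k$ has at least $3^k/2-1$ steps. Short derivations must reuse previously derived identities.

## 7 Discussion

We have determined the worst-case size of the shortest identifying formula up to a constant factor. The exponential growth is a property of certain causal effects, and no simplification within the usual language removes it. Theorem 7 applies to any diagram, so it can also be used to certify that a formula for a particular effect is close to shortest.

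Several questions remain. For binary variables and for bounded degree, we have shown that the growth is exponential but have not found its base. The expressions of Theorem 18 depend on the state spaces, and we do not know whether addition and subtraction alone can shorten formulas that must work for all state spaces. It would also be useful to compute the minimum size for a given diagram.

## Appendix A. Proofs

### Proof of Theorem 4

We use facts (B1)–(B3) of Appendix B. Fix a district $D$ of $G[Y^*]$ and consider the sets $A_i,T_i$ of (B3). Let $r\ge1$ be the first index with $T_r=D$, and put $j_i=|A_i\setminus T_i|$.

The formula for $Q[T_0]=p$ has size one. By (B1), passing from $Q[T_{i-1}]$ to $Q[A_i]$ does not change the size.

Next apply (B2) with $A=A_i$ and $T=T_i$. For $1\le l<h$, the net exponent of $Q[A^{(l)}]$ is nonzero only if exactly one of $v_l,v_{l+1}$ lies in $T_i$. There are at most $2j_i$ such indices. Including $l=h$, at most $2j_i+1$ factors remain, and each is a marginal of $Q[A_i]$ by (B1). Thus $Q[D]$ has a formula of size at most $\prod_{i\le r}(2j_i+1)$.

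For $1\le i<r$ we have $A_{i+1}\ne T_i$, since otherwise the sequence would remain at $T_i\ne D$. Consequently,
$$
|A_1|\ge|D|+\sum_{i\le r}j_i+(r-1)\ge\sum_{i\le r}(j_i+1).
$$
As $2j+1\le3^{(j+1)/2}$ for all integers $j\ge0$, the size is at most $3^{|A_1|/2}$. Here $A_1$ is the set of ancestors of $D$ in $G$.

Fix a topological order, and list the districts of $G[Y^*]$ in decreasing order of their last vertices. The ancestors of the $l$th district exclude the last vertices of the first $l-1$ districts. The formula in (B3) therefore has size at most
$$
\sum_{l\ge1}3^{(n-l+1)/2}=\frac{3^{n/2}}{1-3^{-1/2}}<2.4\cdot3^{n/2}.
$$
Free symbols outside $X\cup Y$ do not affect its value and may be assigned arbitrarily. ∎

### Proof of Lemma 5

We prove both identities by induction on $F$. They are trivial for the constant $1$.

If $F$ is the term for a vertex set $A$, then $\partial_sF(p)=\mathbb E_p(s\mid A)$. Under $p^L\otimes p^R$, the marginal on $A$ factorizes, and so does the conditional expectation of $a\otimes b$. We take $c_1=1$ and $T_1(p,a)=\mathbb E_p(a\mid A)$.

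For a product, logarithmic derivatives add, and we concatenate the two lists. For a power $F^c$, we multiply every $c_j$ by $c$. Both operations preserve the first identity.

Finally, let $F'=\sum_\xi F$. A sum over $\xi=(\xi^L,\xi^R)$ of a product of a left and a right function is the product of the two sums. This gives the first identity. Moreover,
$$
\partial_sF'=\frac{\sum_\xi F\,\partial_sF}{\sum_\xi F}.
$$
Substituting both identities for $F$ gives the second identity for $F'$, with the same $c_j$ and with
$$
T_j'(p,a)=\frac{\sum_\xi F(p)\,T_j(p,a)}{\sum_\xi F(p)} . \qquad ∎
$$

### Proof of Theorem 7

Along each family in Definition 6, we have $F(p_t)=\psi_t$. The function $F$ is smooth at positive distributions, so the chain rule gives
$$
M_{\alpha\beta}=\partial_{a_\alpha\otimes b_\beta}F(p^L_\alpha\otimes p^R_\beta).
$$
The values of the free symbols are the same for all $(\alpha,\beta)$. Lemma 5 therefore expresses $M$ as a sum of $|F|$ matrices of rank at most one. ∎

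### Proof of Lemma 9

For each patch $\gamma$, choose a spanning tree of $D_\gamma$ consisting of bidirected edges. Put an independent uniform sign on each tree edge. The latent variable of an edge is the tuple of its signs over all patches.

For $v\in D_\gamma$, let $r_{\gamma,v}$ be the product of the signs of $\gamma$ on the tree edges at $v$. For $D'\subseteq D_\gamma$, the expectation of $\prod_{v\in D'}r_{\gamma,v}$ is $1$ if $D'$ is empty or equals $D_\gamma$. Otherwise it is $0$, because some tree edge has exactly one endpoint in $D'$.

Choose numbers $\theta_{\gamma,v}$, $v\in D_\gamma$, of absolute value $|\theta_\gamma|^{1/|D_\gamma|}$ and with product $\theta_\gamma$. Set
$$
K_v=|\mathfrak X_v|^{-1}\Big(1+\sum_{\gamma:\,v\in D_\gamma}\theta_{\gamma,v}\,r_{\gamma,v}\,\chi_{\gamma,v}\Big).
$$
This function is positive for small $\theta$. It sums to one over $v$, because each $\chi_{\gamma,v}$ contains a bit of $v$.

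In the expansion of $\prod_{v\in S}K_v$, each vertex selects either $1$ or one patch. A summand survives the expectation exactly when every selected patch is selected by all vertices of its support. This gives (1). ∎

### Proof of Lemma 11

We show by induction that $F_i(p)=Q[V_i]$, which is clear for $i=0$. The vertex $z_i$ has no sibling in $V_{i-1}$. Independence of the latent variables gives
$$
Q[V_{i-1}]=Q[\{z_i\}]\;Q[\{w_i\}\cup V_i].
$$
By (B1) and the same independence,
$$
\sum_{V_i}Q[V_{i-1}]=Q[\{z_i\}]\,Q[\{w_i\}],\qquad \sum_{\{z_i\}\cup V_i}Q[V_{i-1}]=Q[\{w_i\}].
$$
Hence $F_i(p)=\sum_{w_i}Q[\{w_i\}\cup V_i]$. This equals $Q[V_i]$, because $w_i$ has no child in $V_i$.

The vertices $x$ and $y$ are not siblings, so $F_m(p)=Q[\{x\}]Q[\{y\}]$ and $\Phi(p)=Q[\{y\}]$. In $G_k$ the only parent of $y$ is $x$, and (B1) gives $p(y\mid\mathrm{do}(x))=Q[\{y\}]$. ∎

### Proof of Lemma 12

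For every character $\chi$, we choose one patch of $G_k^+$ with function $\chi$. Let $A$ be the set of vertices with a bit in $\chi$, let $v$ be the last vertex of $A$, and let $W=\{w_1,\dots,w_m\}$.

1. If $v\ne y$, the support consists of $v$ and its siblings in $A$. Every other vertex of $A$ is a parent of $v$, and we include its bits in the factor of $v$.
2. If $v=y$ and $A\cap W\neq\emptyset$, the support is $\{x,y\}\cup(A\cap W)$. The factor of $x$ is $x$ times the $z$-bits of $\chi$. The factor of $y$ is $y$ if $x\in A$, and $xy$ otherwise. Each vertex of $A\cap W$ contributes its own bits in $\chi$.
3. If $v=y$ and $A\cap W=\emptyset$, the support is $\{y\}$. All other vertices of $A$ are parents of $y$ in $G_k^+$.

Call a patch *forbidden* if it is of type 3 and contains a $z$-bit. All other patches are also patches of $G_k$.

By (1), the distribution $p_\theta$ is polynomial in $\theta$. Its partial derivatives at $0$ are the characters times the uniform distribution. These form a basis of the functions that sum to zero. By the inverse function theorem, $\theta$ is a smooth coordinate system for all distributions near the uniform one.

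Lemma 11 and (1) give
$$
\Phi(p_\theta)=Q[\{y\}]=\tfrac12\Big(1+\sum_{\gamma\text{ of type 3}}\theta_\gamma\chi_\gamma\Big). \tag{3}
$$
Let $\theta(t)$ be the coordinates of $(1+ts)p$. By assumption, the value and the derivative of (3) at $t=0$ are free of $z$-bits. Since characters are linearly independent, the forbidden coordinates of both $\theta(0)$ and $\dot\theta(0)$ vanish.

The weights $\theta(0)+t\dot\theta(0)$ therefore define models for $G_k$ by Lemma 9. Their distributions agree with $(1+ts)p$ to first order, and their effects agree with $\Phi((1+ts)p)$ to first order. ∎

### Proof of Theorem 13

Fix a small $\rho>0$. The conditional distribution of a bit is determined by its conditional mean.

**The distributions and scores.** We construct each side separately, from the last vertices to the first. Along the way we keep a function $f_i$ of that side's bits in $V_i$, with mean zero and $|f_i|\le2$.

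On the left, $x$ is uniform and $f_k^L=x$. On the right, $y$ is uniform and
$$
\mathbb E(w_m\mid y)=\rho y,\qquad \mathbb E(z_m\mid w_m,y)=\rho w_m,\qquad f_k^R=\rho^2y-z_m .
$$
For $i=k,\dots,1$, let $w$ and $z$ be the bits of $w_i$ and $z_i$ on the side in question. Given that side's bits in $V_i$, generate $w$ and then $z$ by one of three options.

| Option | Mean of $w$ | Mean of $z$ | $f_{i-1}$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $f_i$ |
| 2 | $\rho f_i$ | $0$ | $w$ |
| 3 | $\rho f_i$ | $\rho w$ | $z$ |

A word $\alpha\in\{1,2,3\}^k$ of left options defines $p_\alpha^L$ and the score $a_\alpha=f_0^L$. A word $\beta$ of right options defines $p^R_\beta$ and $b_\beta=f_0^R$. Fix $\alpha$ and $\beta$, and put $p=p^L_\alpha\otimes p^R_\beta$ and $s=a_\alpha\otimes b_\beta$. For small $\rho$, all these finitely many distributions are close enough to uniform for Lemma 12.

**The values of the formulas.** Under $p$, the variable $z_i$ is independent of $V_i$ given $w_i$, for every $i\le m$. Suppose that $F_{i-1}(p)$ is the marginal distribution of $V_{i-1}$. Then the summand in (2) is $p(V_{i-1})/p(z_i\mid w_i)=p(w_i,V_i)$. By induction, $F_i(p)=p(V_i)$ for all $i$. In particular, $\Phi(p)=1/2$.

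**The derivatives.** Let $s_i=\partial_sF_i(p)$, so that $s_0=s$. Differentiating (2) gives
$$
s_i=(S_1+S_2-S_3)\,s_{i-1},
$$
where
$$
S_1g=\sum_{w_i}p(w_i\mid V_i)\,g,\qquad S_2g=S_1\,\mathbb E(g\mid w_i),\qquad S_3g=S_1\,\mathbb E(g\mid w_i,z_i).
$$
The expectations are taken under the distribution of $V_{i-1}$. The variables $z_1,\dots,z_{i-1}$ are held fixed throughout, and $z_i$ is held fixed in $S_1$.

Because the sides are independent, each $S_r$ acts separately on the two factors of a product $g^L\otimes g^R$. For $i\le k$, its action on one side is as follows.

| $g$ | $S_1g$ | $S_2g$ | $S_3g$ |
|---|---|---|---|
| $f_{i-1}$, option 1 | $f_i$ | $0$ | $0$ |
| $f_{i-1}$, option 2 | $\rho f_i$ | $\rho f_i$ | $\rho f_i$ |
| $f_{i-1}$, option 3 | $z$ | $\rho^2f_i$ | $z$ |
| a bit of $z_1,\dots,z_{i-1}$ | $g$ | $g$ | $g$ |

It follows that $s_i$ is a linear combination of products $g^L\otimes g^R$, in which each factor is either that side's $f_i$ or a bit of $z_1,\dots,z_i$. Once a factor has become a fixed $z$-bit, it remains one.

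The coefficients of $f_i$ in the first three rows form the matrix
$$
B=\begin{pmatrix}1&0&0\\ \rho&\rho&\rho\\ 0&\rho^2&0\end{pmatrix}.
$$
Put $N=B\operatorname{diag}(1,1,-1)B^{\top}$. At step $i$, the coefficient of $f^L\otimes f^R$ is multiplied by $N_{\alpha_i\beta_i}$. Thus the coefficient of $x f_k^R$ in $s_k$ is $\kappa=\prod_{i\le k}N_{\alpha_i\beta_i}$.

**The last step.** At $i=m$, the three operators send $x$ to $x$, $0$ and $0$. On the right, $\mathbb E(y\mid w_m,z_m)=\rho w_m$, so they send $f_k^R$ to
$$
\rho^2y-z_m,\qquad(\rho^4-\rho^2)y,\qquad\rho^4y-z_m .
$$
In particular, $(S_1+S_2-S_3)f_k^R=0$. Every product of a left $z$-bit with $f_k^R$ therefore disappears. Products whose right factor is a $z$-bit remain free of $y$. Hence
$$
s_m=\rho^2\kappa\,xy+(\text{a function that does not involve }y).
$$
The variables $x$ and $y$ are independent and uniform, so
$$
\partial_s\Phi(p)=s_m-\tfrac12\sum_y s_m=\rho^2\kappa\,xy .
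$$

Neither $\Phi(p)$ nor $\partial_s\Phi(p)$ depends on $z_1,\dots,z_m$, and Lemma 12 applies. At $x=y=1$, we obtain the test matrix $\rho^2N^{\otimes k}$. Since $\det B=-\rho^3\ne0$, its rank is $3^k$. Theorem 7 completes the proof. ∎

### Proof of Corollary 14

Apply Theorem 4, Lemma 11 and Theorem 13 with $k=\lfloor n/2\rfloor-2$. If $n$ is odd, add an isolated vertex, and make it an independent uniform left bit in every model. The test matrix is unchanged. ∎

### Proof of Theorem 16

**Identifiability.** Treat $(w_i^L,w_i^R)$ and $(z_i^L,z_i^R)$ as single vertices $w_i$ and $z_i$. Among the levels from $i$ onward, $z_i$ has no sibling, and it is the only child of $w_i$. The induction in the proof of Lemma 11 therefore gives a formula for $Q$ of the last level. The parents of $y$ are $x$ and $w^*=w^R_{2k+3}$, and $w^*$ has no parents. By (B1),
$$
p(y\mid\mathrm{do}(x))=\sum_{w^*}Q[\{w^*,y\}], \tag{4}
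$$
and this is a marginal of $Q$ of the last level.

**The distributions.** The superscript of a vertex gives the side of its bit. For $\alpha,\beta\in\{0,1\}^k$, define two increasing sequences of levels, called *routes*:
$$
\begin{aligned}
\text{left:}&\quad 0,\ 2-\alpha_1,\ 4-\alpha_2,\ \dots,\ 2k-\alpha_k,\ 2k+2;\\
\text{right:}&\quad 0,\ 2-\beta_1,\ 4-\beta_2,\ \dots,\ 2k-\beta_k,\ 2k+1,\ 2k+3 .
\end{aligned}
$$
Consecutive levels on a route differ by at most three. Write $i^-$ and $i^+$ for the predecessor and successor of $i$ on its route.

Consider one side and omit its superscript. For each positive level $i$ on its route, take the two *base patches*
$$
(\{z_i\},\,z_iw_i)\quad\text{and}\quad(\{w_{i^-},z_i\},\,w_{i^-}z_i),
$$
both with a small weight $\rho>0$. These two overlap, whereas base patches for different $i$ have disjoint supports. By (1), the distribution of this side is proportional to
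$$
P=\prod_iB_i,\qquad B_i=1+\rho z_i(w_{i^-}+w_i).
$$

For a vertex set $D$, let $P[D]$ be the sum in (1) over the collections of this side's base patches whose supports avoid $D$. Then
$$
P[\{z_i\}]=P[\{w_{i^-},z_i\}]=P/B_i,\qquad P[\{w_{i^-}\}]=(1+\rho z_iw_i)P/B_i .
$$
If $i$ is the last level of the route, then $P[\{w_i\}]=P$. Define
$$
\mu_i=z_iP[\{z_i\}],\qquad\nu_i=w_iP[\{w_i\}],\qquad\tau_i=w_{i^-}z_iw_iP[\{w_{i^-},z_i\}],
$$
and put $\mu_{i^+}=0$ when $i$ is last. The score of this side is $\mu_i/P$ for the first positive level $i$ of its route. It has mean zero because $P/B_i$ does not involve $z_i$. The distribution and the score depend only on this side's route.

**An identity on one side.** Expanding $w_iB_{i^+}$ gives $w_iP=\nu_i+\rho\mu_{i^+}$, and this also holds when $i$ is last. With $h=\rho(w_{i^-}+w_i)$, we have $(z_i-h)B_i=z_i(1-h^2)$ and $h^2=2\rho^2(1+w_{i^-}w_i)$. Thus
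$$
(z_i-h)P=(1-2\rho^2)\mu_i-2\rho^2\tau_i .
$$
Substituting $hP=\rho(\nu_{i^-}+\rho\mu_i+\nu_i+\rho\mu_{i^+})$ yields
$$
(1-\rho^2)\mu_i=z_iP-\rho\nu_{i^-}-\rho\nu_i+2\rho^2\tau_i-\rho^2\mu_{i^+}. \tag{5}
$$

**Coupling the sides.** Suppose that a further patch $(D,\chi)$ is added with weight $t$. By (1), the derivative of the joint distribution at $t=0$ is $2^{-n}\chi\,P^L[D]\,P^R[D]$. We call $\chi P^L[D]P^R[D]$ the *direction* of the patch. To obtain the families of Definition 6, it suffices to write $\mu^L_{2-\alpha_1}\otimes\mu^R_{2-\beta_1}$ as a linear combination of directions. Each added patch then receives $t$ times its coefficient as its weight.

We do this by moving two pointers $(i,j)$ along the left and right routes. They start at the first positive levels, and the expression still to be represented is a multiple of $\mu_i^L\otimes\mu_j^R$.

If $i=j$, this product is the direction of $(\{z_i^L,z_i^R\},z_i^Lz_i^R)$, and we stop.

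If $i<j$, multiply the left version of (5) by $\mu_j^R$. The first four products on its right-hand side are multiples of the directions of patches with the respective supports
$$
\{z_j^R\},\qquad\{w^L_{i^-},z_j^R\},\qquad\{w_i^L,z_j^R\},\qquad\{w^L_{i^-},z_i^L,z_j^R\}.
$$
The function of the first patch is $z_i^Lz_j^R$. The remaining product is a multiple of $\mu^L_{i^+}\otimes\mu_j^R$ with a nonzero coefficient. We advance the left pointer, or stop if it is at the end of its route. The case $j<i$ is symmetric.

We check that these patches exist in $H_k$. Only the lower pointer moves. Hence, when $i<j$, we have $j^-<i$, which gives $j-i\le2$ and $j-i^-\le5$. The symmetric inequalities hold when $j<i$. The right pointer reaches $y$ only after the left pointer has passed level $2k+1$ and is therefore at $x$. The omitted edge into $y$ is never needed, and Definition 15 supplies all the other edges.

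**The rank.** The pointers meet exactly when the routes share a positive level, that is, when $\alpha_l=\beta_l$ for some $l$. In that case the patch $(\{y\},xy)$ is not used. Otherwise the pointers reach $(2k+2,2k+3)$, and this patch is used once, with a nonzero coefficient.

By (1) and (4), the effect is $\frac12(1+\theta xy)$, where $\theta$ is the weight of this patch. Thus $M_{\alpha\beta}\ne0$ exactly when $\beta$ is the bitwise complement of $\alpha$. The test matrix has rank $2^k$, and Theorem 7 applies. ∎

### Proof of Corollary 17

Write $F=cF'$, where the constants of $F'$ equal $1$. Take a positive model with effect $\psi$, and replace each variable by $r$ coordinates generated by independent copies of that model. The result is a positive model for the same diagram.

At the repeated values of $x$ and $y$, its effect is $\psi^r$. By Lemma 5, the value of $F$ is $cF'(p)^r$. Hence $c(F'(p)/\psi)^r$ lies in $[C^{-1},C]$ for every $r$, which forces $F'(p)=\psi$. Theorem 13 now applies to $F'$, and $|F'|=|F|$. ∎

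### Proof of Theorem 18

We follow the proof of Theorem 4. A round starts from a positive expression $E$ and forms a product of $J\le2j_i+1$ marginals of $E$ or their reciprocals. We implement the round with one occurrence of $E$ and $O(Jn)$ additional length.

The indicator of $v=v'$ is $1-(v-v')(v-v')$. Index the factors by a tuple $r$ of $\lceil\log_2J\rceil$ new binary symbols, assigning the factor $1$ to unused tuples. Using indicators, we can write the $r$th marginal as
$$
H(r)=e(r)+\sum_{V'}\lambda(r,V,V')\,E(V').
$$
Here $V'$ is a fresh copy of the symbols, and $e$ indicates the unused tuples. The function $\lambda$ vanishes on unused tuples. On the others, it indicates that $V$ and $V'$ agree outside the set being summed out. Both functions have length $O(Jn)$, and $H>0$.

Let $t=t(r)\in\{0,1\}$ indicate that the $r$th factor must be inverted. The expression
$$
-t+\frac{1-2t}{-t+1/(t+H)}
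$$
equals $H$ for $t=0$ and $1/H$ for $t=1$. It contains $H$ once and has no zero denominator.

It remains to multiply over $r$, which we do one bit at a time. For $u>0$,
$$
\phi(u)=1\Big/\sum_{c\in\{0,1\}}\frac{1-2c}{u+c}=u^2+u .
$$
If $I(d)$ is a positive expression depending on a bit $d$, the mixed second difference of $\phi$ gives
$$
I(0)I(1)=\frac12\sum_{a,b\in\{0,1\}}(1-2a)(1-2b)\;\phi\Big(1+\sum_{d\in\{0,1\}}\big((1-d)a+db\big)I(d)\Big).
$$
With the first expression for $\phi$, the right-hand side contains $I$ once and adds constant length.

The values of $J$ sum to at most $2n$ over the rounds for one district, so each $Q[D]$ has length $O(n^2)$. There are at most $n$ districts, and (B3) gives total length $O(n^3)$. ∎

## Appendix B. Districts and Causal Effect Identifiability

We use the following known facts about positive models. The identities are due to Tian and Pearl (2002, 2003). The necessity of the condition in (B3) is the completeness theorem of Huang and Valtorta (2006) and Shpitser and Pearl (2006). Every vertex counts as its own ancestor.

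**(B1)** If $A\subseteq T$ and every parent in $T$ of a vertex of $A$ lies in $A$, then $Q[A]=\sum_{T\setminus A}Q[T]$.

**(B2)** Let $v_1,\dots,v_h$ be a topological order of $G[A]$, and let $A^{(l)}=\{v_1,\dots,v_l\}$, with $Q[\emptyset]=1$. For each district $T$ of $G[A]$,
$$
Q[T]=\prod_{l:\,v_l\in T}\frac{Q[A^{(l)}]}{Q[A^{(l-1)}]} .
$$

**(B3)** Let $Y^*$ be the set of ancestors of $Y$ in $G[V\setminus X]$. Then
$$
p(y\mid\mathrm{do}(x))=\sum_{Y^*\setminus Y}\ \prod_DQ[D],
$$
where $D$ ranges over the districts of $G[Y^*]$. For each such $D$, put $T_0=V$. Let $A_i$ be the set of ancestors of $D$ in $G[T_{i-1}]$, and let $T_i$ be the district of $G[A_i]$ containing $D$. The effect is identifiable if and only if, for every $D$, the sequence $T_i$ reaches $D$.
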